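\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\LQ}{\mathcal{Q}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

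\title{A Perceptron Proof for Post-Training with Policy Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mousavi-Hosseini and Erdogdu analyzed policy gradient (PG) for linear autoregressive models under a token-level margin $\gamma$. Their main theorem concerns the prompts on which the behavior policy is correct with probability at least $\alpha$: if these have mass $\pi_\alpha$, then $T$ steps of PG reach error $\tO(1/(\pi_\alpha\alpha\gamma^2T))$ on them. We prove this theorem in about a page, for the same algorithm and under the same assumptions, by applying the Perceptron argument directly to the PG iterates. The proof needs no regret bound, surrogate loss, or tuned comparator. It also lowers the hidden factor from a squared logarithm to a single one, which this algorithm cannot avoid. We then recover the $\tO((\alpha^{-1}+\varepsilon^{-1})/\gamma^2)$ bound on reward queries and its analogue for process rewards, and give a short proof of the matching lower bound.
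\end{abstract}

\section{Introduction}
A model that is post-trained against a verifier receives a gradient only when it produces a correct response. Its progress is therefore tied to how often the base model finds one. Mousavi-Hosseini and Erdogdu \cite{ME26} quantified this dependence for linear autoregressive models. Their central result \cite[Theorem 3]{ME26} is a convergence rate for PG with an adaptive learning rate (LR), in which the response length $N$ enters only through logarithms. Their nearly optimal sample and query complexities for outcome rewards are corollaries of it.

The only earlier proof we know of is the original one, which passes through online convex optimization. It first proves a regret inequality for normalized gradient descent on convex losses that dominate their own gradients \cite[Proposition 13 and Lemma 15]{ME26}. It then checks this property for the log-loss (Lemma 18), bounds the log-loss of a comparator, tunes the norm of that comparator, and returns to the probability of error by way of a truncated loss (Proposition 19). Yet the final bound has the shape of the Perceptron mistake bound, as its authors point out. This leads to our question:
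\begin{center}
\textbf{Q.} \emph{Does the Perceptron proof itself give the convergence rate of PG?}
\end{center}
It does. Let $s_t$ be the total probability that the model places on wrong tokens along the correct response. A rewarded step of size $\eta_t$ advances the weights by at least $\gamma\eta_ts_t$ in the separating direction. Up to a negligible term, it adds at most $2L\eta_ts_t$ to their squared norm, where $L$ is a logarithm. Hence $\sum_t\eta_ts_t\lesssim (1+L)/\gamma^2$. Under the adaptive LR, $8\eta_ts_t$ is an upper bound on the probability of error, and the theorem follows.

\subsection{Our Contributions}
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item In Section~\ref{sec:cond}, we state the main theorem with explicit constants, an arbitrary initialization, and one logarithmic factor in place of two. Its complete proof is Appendix~\ref{app:main}. A few more lines cover the constant LR.
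\item In Sections~\ref{sec:uncond} and~\ref{sec:process}, we recover the bounds on samples and reward queries. One deterministic inequality serves both outcome and process rewards, so the latter need no separate convergence analysis.
\item In Section~\ref{sec:lower}, we derive the matching lower bounds on samples and queries from a single construction, for statistical and online learners together.
\end{itemize}
No result of \cite{ME26}, or of any other cited work, is used in the proofs.

\subsection{Additional Related Works}
\paragraph{Perceptron Arguments for Gradient Methods.}
Comparing $\ip{\bw^*}{\bw_t}$ with $\norm{\bw_t}$ is the argument of Block and Novikoff \cite{Blo62,Nov62}, which \cite{Col02} carried over to sequence labeling. Its relevance to logistic regression is known. For binary SGD, \cite{WBTY24} obtains a Perceptron-like bound on the zero-one error with a single logarithm, controlling $\norm{\bw_t}$ through convexity and a comparator. \cite{Tyu25} identifies the large-step limit of gradient descent with a batch Perceptron.

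The closest argument to ours is that of Musat and Boumal \cite[Lemmas 3.1--3.4 and 4.3--4.5]{MB26}, for full-batch multiclass gradient descent with a constant step. They also run Novikoff's argument on the probability mass of wrong labels, and they also bound a logit gap by $\log(1/p)$. They then estimate the resulting entropy. We replace that estimate by a linear inequality, which can be summed against varying step sizes, and we observe that the adaptive LR turns token-level mass into sequence-level error at a constant cost.

\paragraph{Policy Gradient for Post-Training.}
The model, the algorithms, and the statements below are due to \cite{ME26}, apart from the sharper logarithm. Their adaptive LR was inspired by \cite{CHG+25}. We keep their observation that a rewarded PG step is a supervised step, their elementary bound on the gradient norm, and their use of the standard online-to-batch conversion \cite{CCG04}. Our passage from the main theorem to query bounds follows theirs. Our lower bound streamlines their construction with orthogonal features and random labels. We do not revisit their results on pre-training, fully on-policy PG, or clipped importance weights, nor their lower bound on online mistakes.

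\paragraph{Notation.}
Norms are Euclidean. The symbols $\lesssim$, $\gtrsim$, and $\mathcal{O}$ suppress absolute constants, and $\tO$ also suppresses logarithms. The prefix $(y_1,\dots,y_i)$ is written $\by_{1:i}$, and the empty prefix has probability one. We set $\sup\emptyset=0$.

\section{Autoregressive Linear Models}
Responses lie in $\mathcal{Y}^N$, where $|\mathcal{Y}|=k\ge2$. A fixed feature map $\phi$ sends a prompt and a nonempty prefix to $\mathbb{R}^D$. The policy $p_{\bw}$ generates tokens one at a time, with
\[
p_{\bw}(y\mid\bx,\by_{1:i-1})\;\propto\;\exp\ip{\bw}{\phi(\bx,\by_{1:i-1},y)},\qquad y\in\mathcal{Y}.
\]
Every prompt $\bx$ has exactly one correct response $\by^*=\by^*(\bx)$. For any policy $q$, we abbreviate its chance of success by $q^*(\bx)\coloneqq q(\by^*(\bx)\mid\bx)$. The only structural hypothesis is that of \cite{ME26}.

\begin{assumption}\label{as:margin}
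All features have norm at most $1$. There are a unit vector $\bw^*$ and $\gamma>0$ such that, for almost every $\bx$, every $i\le N$, and every $y\neq y_i^*$,
\[
\ip{\bw^*}{\phi(\bx,\by^*_{1:i})-\phi(\bx,\by^*_{1:i-1},y)}\ge\gamma .
\]
\end{assumption}

Training uses i.i.d.\ prompts $\bx^{(0)},\dots,\bx^{(T-1)}$ and starts from a fixed $\bw_0$. The test prompt $\bx$ is an independent draw from the same distribution, and $\tau$ is an independent uniform index in $\{0,\dots,T-1\}$. Throughout,
\[
L\coloneqq\log(1+Nk\gamma^2T),\qquad \Lambda\coloneqq1+L+2\gamma\norm{\bw_0}.
\]

\section{Policy Gradient with Outcome Reward}\label{sec:outcome}
In round $t$, the learner picks a behavior policy $q_t$ based on the earlier rounds. It draws $\by^{(t)}\sim q_t(\cdot\mid\bx^{(t)})$, observes $r_t=\mathbf{1}[\by^{(t)}=\by^*(\bx^{(t)})]$, and takes the REINFORCE \cite{Wil92} step
\begin{equation}\label{eq:or}\tag{PG-OR}
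\bw_{t+1}=\bw_t+\eta_tr_t\nabla\log p_{\bw_t}(\by^{(t)}\mid\bx^{(t)}).
\end{equation}
Appendix~\ref{app:outcome} contains the proofs for this section.

\subsection{Conditional Convergence}\label{sec:cond}
For $\alpha\in(0,1]$, let $\mathcal{E}_\alpha$ be the event that $q_t^*(\bx)\ge\alpha$ for all $t<T$, and suppose that its probability $\pi_\alpha$ is positive. The following is the main theorem.

\begin{theorem}[Adaptive LR]\label{thm:main}
Under Assumption~\ref{as:margin}, run \eqref{eq:or} with $\eta_t=(4+2\norm{\nabla\log p_{\bw_t}(\by^{(t)}\mid\bx^{(t)})})^{-1}$. Then
\[
\E\big[p^*_{\bw_\tau}(\bx)\mid\mathcal{E}_\alpha\big]\ge1-\frac{16\Lambda}{\pi_\alpha\alpha\gamma^2T}.
\]
\end{theorem}

Theorem 3 of \cite{ME26} assumes $\norm{\bw_0}\le\log(Nk\gamma^2T)/\gamma$, in which case $\Lambda\le1+3L$. Theorem~\ref{thm:main} thus contains it, and improves on the factor $\log^2(Nk\gamma^2T)$ given by its proof.

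\begin{remark}[One logarithm is necessary]
Take $N=D=1$, $k=2$, $\bw_0=0$, and a single prompt whose correct and wrong tokens have features $\gamma\le1$ and $0$. Let every $q_t$ return the correct token. The error at time $t$ is $\xi_t=1/(1+e^{\gamma w_t})$, and $0\le w_{t+1}-w_t\le\gamma\xi_t/4$. With $u=\gamma^2\sum_{t<T}\xi_t$, this gives $\gamma w_t\le u/4$, so $\xi_t\ge e^{-u/4}/2$. Summing yields $\gamma^2T\le2ue^{u/4}\le e^u$. The average error is therefore at least $\log(\gamma^2T)/(\gamma^2T)$.
\end{remark}

The same calculation gives the constant LR guarantee \cite[Theorem 2]{ME26}.

\begin{theorem}[Constant LR]\label{thm:const}
Under Assumption~\ref{as:margin}, run \eqref{eq:or} with $\eta_t=1/(2N)$, and let $\bar{\bw}=\frac1T\sum_{t<T}\bw_t$. Then
\[
\E\big[p^*_{\bar{\bw}}(\bx)\mid\mathcal{E}_\alpha\big]\ge1-\frac{5N\Lambda^2}{\pi_\alpha\alpha\gamma^2T}.
\]
\end{theorem}

\subsection{Unconditional Convergence}\label{sec:uncond}
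We turn to the overall error $\Err\coloneqq\E[1-p^*_{\bw_\tau}(\bx)]$. A base policy $q_{\mathrm b}$ enters through its Likelihood Quantile,
\[
\LQ(u)\coloneqq\sup\{a\in[0,1]:\Prob(q_{\mathrm b}^*(\bx)\le a)\le u\}.
\]
Let $\bar q=\frac12q_{\mathrm b}+\frac12\Unif$. \emph{Best-of-$m$ exploration} \cite[Algorithm 1]{ME26} is the following behavior policy. Draw a response from $p_{\bw_t}$. While the latest draw has reward zero, redraw from $\bar q$, at most $m$ times. Return the last draw.

\begin{corollary}[Samples and Reward Queries]\label{cor:or}
In the setting of Theorem~\ref{thm:main}, let $0<\delta\le\varepsilon<1$ and $\alpha=\max(\LQ(\varepsilon-\delta),k^{-N})$.
\begin{enumerate}[itemsep=1pt]
\item If $q_t=\bar q$ and $T\ge32\Lambda/(\alpha\gamma^2\delta)$, then $\Err\le\varepsilon$.
\item If $q_t$ is best-of-$m$ exploration with $m=\lceil1/\alpha\rceil$ and $T\ge48\Lambda/(\gamma^2\delta)$, then $\Err\le\varepsilon$, and the expected number of reward queries is $Q\le(1+m\varepsilon)T$.
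\end{enumerate}
\end{corollary}

For $\bw_0=\boldsymbol{0}$ and $A\ge2$, the condition $T\ge A\Lambda/\gamma^2$ is met by some $T=\mathcal{O}(A\log(NkA)/\gamma^2)$. Take $\delta=\varepsilon/\log(e/\varepsilon)$, so that $\varepsilon-\delta=(1-o(1))\varepsilon$. The first part then gives $T=\tO(1/(\alpha\gamma^2\varepsilon))$, and the second gives
\[
T=\tO\Big(\frac1{\gamma^2\varepsilon}\Big),\qquad Q=\tO\Big(\frac{\alpha^{-1}+\varepsilon^{-1}}{\gamma^2}\Big).
\]
These are Corollaries 4 and 5 of \cite{ME26}.

\section{Policy Gradient with Process Rewards}\label{sec:process}
A process reward tells the learner whether a prefix is correct. The update becomes
\begin{equation}\label{eq:pr}\tag{PG-PR}
\bw_{t+1}=\bw_t+\frac{\bg_t}{4+2\norm{\bg_t}},\qquad
\bg_t=\sum_{i=1}^N\mathbf{1}\big[\by^{(t)}_{1:i}=\by^*_{1:i}(\bx^{(t)})\big]\,\nabla\log p_{\bw_t}(y^{(t)}_i\mid\bx^{(t)},\by^{(t)}_{1:i-1}).
\end{equation}
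Exploration can now proceed token by token \cite[Algorithm 2]{ME26}. Draw a response from $p_{\bw_t}$ and return it if it is correct. Otherwise build a new one: at each position, draw from the equal mixture of the next-token law of $q_{\mathrm b}$ and the uniform law, until the prefix is rewarded or $m+1$ draws are spent, and keep the last draw. Define $\LQ^{\mathrm{TL}}$ like $\LQ$, with $\min_iq_{\mathrm b}(y^*_i\mid\bx,\by^*_{1:i-1})$ in place of $q^*_{\mathrm b}(\bx)$.

\begin{theorem}[Process Rewards]\label{thm:pr}
Under Assumption~\ref{as:margin}, let $0<\delta\le\varepsilon<1$, $\alpha=\max(\LQ^{\mathrm{TL}}(\varepsilon-\delta),1/k)$, and $m=\lceil2(1+\log N)/\alpha\rceil$. If $T\ge32\Lambda/(\gamma^2\delta)$, then \eqref{eq:pr} with the above exploration has $\Err\le\varepsilon$ and makes $Q\le(1+N(m+1)\varepsilon)T$ queries in expectation.
\end{theorem}

With $\bw_0$ and $\delta$ as before, we get $T=\tO(1/(\gamma^2\varepsilon))$ and $Q=\tO((N\alpha^{-1}+\varepsilon^{-1})/\gamma^2)$, which is \cite[Theorem 6]{ME26}. The proof is in Appendix~\ref{app:process}.

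\section{Lower Bounds}\label{sec:lower}
For completeness, we show that Corollary~\ref{cor:or} is nearly optimal. A \emph{learner} knows $\phi$ and $q_{\mathrm b}$, receives $T$ i.i.d.\ prompts, adaptively queries the outcome reward on those prompts, and outputs a possibly randomized predictor. It is \emph{online} if it makes one query for each prompt it draws.

\begin{theorem}[Lower Bound under Outcome Rewards]\label{thm:lower}
Let $\gamma^2\le1/(4N)$, $D\ge k/\gamma^2$, $\alpha\in[k^{-N},1/2]$, $\varepsilon,\varepsilon^*\in(0,1/7]$, and $\theta\in(0,1]$. There are a prompt distribution, a feature map, a base policy, and a finite family of labelings $\by^*$, each satisfying Assumption~\ref{as:margin} and
\begin{equation}\label{eq:step}
\LQ(u)=k^{-N}\ \text{ for }u<\varepsilon^*,\qquad\LQ(u)=\alpha\ \text{ for }\varepsilon^*\le u<1,
\end{equation}
with the following property. Put $m=\lfloor1/\LQ((1+\theta)\varepsilon)\rfloor$ and $h=\lceil\log_km\rceil$. If, on every labeling, a learner has expected error at most $\varepsilon$ and makes at most $Q$ queries in expectation, then
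\[
T\gtrsim\frac1{\gamma^2\varepsilon}\qquad\text{and}\qquad Q\gtrsim\frac{\theta m}{h\gamma^2}.
\]
If the learner is online, then also $T\gtrsim\theta m/(h\gamma^2\varepsilon)$.
\end{theorem}

The choice $\theta=1/\log(1/\varepsilon)$ gives the sample and query bounds of \cite[Theorems 10 and 11]{ME26}, with the same logarithms. Those theorems are stated for $\gamma<1/N$. Our range contains theirs when $N\ge4$, and their construction also requires $\gamma^2\le1/(4N)$ for its blocks to be nonempty. The proof is in Appendix~\ref{app:lower}.

\section{Conclusion}
Under a token-level margin, PG is a Perceptron in which each wrong token is weighted by its probability. Reading it this way shortens the convergence proof, removes a logarithm, and treats outcome and process rewards at once. The argument uses the uniqueness of the correct response and exact separability. It would be interesting to know how far either can be relaxed.

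\appendix
\newpage
\section{Proofs of Section~\ref{sec:outcome}}\label{app:outcome}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We start with a deterministic mistake bound for steps taken on correct prefixes.

\begin{proposition}\label{prop:core}
Let the prompts $\bx^{(t)}$ satisfy Assumption~\ref{as:margin}, and let $n_t\in\{0,\dots,N\}$ be arbitrary. Write $P_t(\bw)=p_{\bw}(\by^*_{1:n_t}(\bx^{(t)})\mid\bx^{(t)})$. Suppose $\bw_{t+1}=\bw_t+\eta_t\bg_t$, with $\bg_t=\nabla\log P_t(\bw_t)$ and $\eta_t=(4+2\norm{\bg_t})^{-1}$. Then
\[
\sum_{t<T}\big(1-P_t(\bw_t)\big)\le\frac{16\Lambda}{\gamma^2}.
\]
\end{proposition}

\begin{proof}
Fix $t$ and write $\by^*=\by^*(\bx^{(t)})$. For each of the at most $Nk$ pairs $j=(i,y)$ with $i\le n_t$ and $y\ne y_i^*$, put
\[
p_j=p_{\bw_t}(y\mid\bx^{(t)},\by^*_{1:i-1}),\qquad
\bd_j=\phi(\bx^{(t)},\by^*_{1:i})-\phi(\bx^{(t)},\by^*_{1:i-1},y),
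\]
and let $s_t=\sum_jp_j$. Differentiating the softmax gives $\bg_t=\sum_jp_j\bd_j$. By Assumption~\ref{as:margin},
\[
\norm{\bg_t}\le2s_t\qquad\text{and}\qquad\ip{\bw^*}{\bg_t}\ge\gamma s_t.
\]
The number $p_je^{\ip{\bw_t}{\bd_j}}$ is the probability of the correct token at position $i$, so it is at most $1$. The inequality $z\le L-1+e^{z-L}$, valid for all real $z$, therefore gives
\begin{equation}\label{eq:cross}
\ip{\bw_t}{\bg_t}=\sum_jp_j\ip{\bw_t}{\bd_j}\le(L-1)s_t+Nke^{-L}\le(L-1)s_t+\frac1{\gamma^2T}.
\end{equation}
Since $\eta_t\norm{\bg_t}\le1$, we have $\eta_t^2\norm{\bg_t}^2\le2\eta_ts_t$. Since also $\eta_t\le1/2$,
\begin{equation}\label{eq:norm}
\norm{\bw_{t+1}}^2-\norm{\bw_t}^2=2\eta_t\ip{\bw_t}{\bg_t}+\eta_t^2\norm{\bg_t}^2\le2L\eta_ts_t+\frac1{\gamma^2T}.
\end{equation}
Let $U=\sum_{t<T}\eta_ts_t$. Summing over $t$ and using $\sqrt{2LU}\le L/\gamma+\gamma U/2$,
\[
\gamma U-\norm{\bw_0}\le\ip{\bw^*}{\bw_T}\le\norm{\bw_T}\le\sqrt{\norm{\bw_0}^2+\gamma^{-2}+2LU}\le\norm{\bw_0}+\frac{1+L}{\gamma}+\frac{\gamma U}2 .
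\]
Hence $U\le2\Lambda/\gamma^2$. Finally, a union bound over the first wrong token gives
\[
1-P_t(\bw_t)\le\min(1,s_t)\le\frac{8s_t}{4+4s_t}\le8\eta_ts_t,
\]
and the right side sums to $8U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The update \eqref{eq:or} moves only when $\by^{(t)}$ is correct, so it is the update of Proposition~\ref{prop:core} with $n_t=Nr_t$. Almost surely, then,
\begin{equation}\label{eq:path}
\sum_{t<T}r_t\big(1-p^*_{\bw_t}(\bx^{(t)})\big)\le\frac{16\Lambda}{\gamma^2}.
\end{equation}
Given the earlier rounds and $\bx^{(t)}$, the mean of $r_t$ is $q_t^*(\bx^{(t)})$. The prompts $\bx^{(t)}$ and $\bx$ have the same law, and each is independent of $(\bw_t,q_t)$. Taking expectations and dividing by $T$ gives
\begin{equation}\label{eq:master}
\E\big[q_\tau^*(\bx)\big(1-p^*_{\bw_\tau}(\bx)\big)\big]\le\frac{16\Lambda}{\gamma^2T}.
\end{equation}
Now use $q_\tau^*(\bx)\ge\alpha\mathbf{1}[\mathcal{E}_\alpha]$ and divide by $\alpha\pi_\alpha$.
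\end{proof}

\begin{remark}
Inequality \eqref{eq:path} also holds for adversarial prompts. With $q_t=\Unif$, it bounds the expected cumulative error of the policies $p_{\bw_t}$ by $16k^N\Lambda/\gamma^2$, which is the online guarantee of \cite{ME26}.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:const}}
Use the notation above with $n_t=Nr_t$. The bound $U\le2\Lambda/\gamma^2$ required only $\eta_t\le1/2$ and $\eta_t\norm{\bg_t}\le1$. Both hold for $\eta_t=1/(2N)$, because $s_t\le N$.

To handle the averaged iterate, we keep a term that \eqref{eq:cross} discarded. Let $a_i$ be the probability of the correct token at position $i$, and let $\ell_t=-\log P_t(\bw_t)=-\sum_{i\le n_t}\log a_i$. Then $\ip{\bw_t}{\bd_j}=\log(1/p_j)+\log a_i$. Applying the scalar inequality to $z=\log(1/p_j)$ shows that \eqref{eq:cross} remains true with the following term added to its right side:
\[
\sum_{i\le n_t}(1-a_i)\log a_i\le\sum_{i\le n_t}(1-a_i+\log a_i)=s_t-\ell_t .
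\]
Carrying this term through \eqref{eq:norm} and summing,
\[
0\le\norm{\bw_T}^2\le\norm{\bw_0}^2+\gamma^{-2}+2(L+1)U-\frac1N\sum_{t<T}\ell_t,
\qquad\text{so}\qquad\sum_{t<T}\ell_t\le\frac{5N\Lambda^2}{\gamma^2}.
\]
As $\ell_t=-r_t\log p^*_{\bw_t}(\bx^{(t)})$, taking expectations as in the proof of Theorem~\ref{thm:main} gives
\[
\E[-\log p^*_{\bw_\tau}(\bx)\mid\mathcal{E}_\alpha]\le\frac{5N\Lambda^2}{\pi_\alpha\alpha\gamma^2T}.
\]
By convexity of log-sum-exp, $1-p^*_{\bar{\bw}}\le-\log p^*_{\bar{\bw}}\le-\frac1T\sum_{t<T}\log p^*_{\bw_t}$, and the claim follows. \qed

\subsection{Proof of Corollary~\ref{cor:or}}
If $q_t^*\ge c$ on a set $G$ of prompts for all $t$, then \eqref{eq:master} gives
\begin{equation}\label{eq:split}
\Err\le\Prob(\bx\notin G)+\frac{16\Lambda}{c\gamma^2T}.
\end{equation}
Take $G=\{q_{\mathrm b}^*\ge\LQ(\varepsilon-\delta)\}$. Its complement is the increasing union of the sets $\{q_{\mathrm b}^*\le a\}$ over $a<\LQ(\varepsilon-\delta)$, so it has mass at most $\varepsilon-\delta$. On $G$ we have $\bar q^*\ge\alpha/2$, which proves the first part.

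Best-of-$m$ exploration succeeds on $G$ with probability at least $1-(1-\alpha/2)^m\ge1-e^{-1/2}>1/3$, so again $\Err\le\varepsilon$. Each round uses one query, and at most $m$ more when the draw from $p_{\bw_t}$ is wrong. The expected number of such rounds is $T\cdot\Err\le\varepsilon T$. \qed

\section{Proofs of Section~\ref{sec:process}}\label{app:process}
\begin{proof}[Proof of Theorem~\ref{thm:pr}]
The update \eqref{eq:pr} is that of Proposition~\ref{prop:core}, with $n_t$ the length of the longest correct prefix of $\by^{(t)}$. Keeping only the rounds with $n_t=N$ gives \eqref{eq:path}, and hence \eqref{eq:master} and \eqref{eq:split}.

Let $G$ be the set of prompts with $\min_iq_{\mathrm b}(y_i^*\mid\bx,\by^*_{1:i-1})\ge\LQ^{\mathrm{TL}}(\varepsilon-\delta)$. As before, its complement has mass at most $\varepsilon-\delta$. On $G$, a draw that follows a correct prefix is correct with probability at least $\alpha/2$. Exploration thus fails with probability at most $Ne^{-\alpha m/2}\le1/e$, and \eqref{eq:split} with $c=1/2$ gives $\Err\le\varepsilon$. Each round uses one query, and at most $N(m+1)$ more when the draw from $p_{\bw_t}$ is wrong. There are at most $\varepsilon T$ such rounds in expectation.
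\end{proof}

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Define $m$ and $h$ from the step function \eqref{eq:step}. Then $2\le m\le k^N$ and $1\le h\le N$.

\medskip\noindent\textbf{Construction.}
Let $\mathcal{X}_1$ consist of $I_1=\lfloor1/(4h\gamma^2)\rfloor\ge1$ equally likely prompts of total mass $(1+\theta)\varepsilon$. Let $\mathcal{X}_2$ consist of $I_2=\lfloor1/(4\gamma^2)\rfloor$ equally likely prompts of total mass $4\varepsilon$. Two further prompts $\bx_{\mathrm{on}}$ and $\bx_{\mathrm{off}}$ carry the remaining mass. Set $h_{\bx}=h$ on $\mathcal{X}_1$ and $h_{\bx}=1$ elsewhere, so that $H\coloneqq\sum_{\bx}h_{\bx}\le1/(2\gamma^2)+2\le1/\gamma^2$. Using $kH\le D$ orthonormal vectors, define
\[
\phi(\bx,\by_{1:i})=\be_{\bx,\min(i,h_{\bx}),y_i}.
\]
Give each prompt a list of candidate responses that are constant from position $h_{\bx}$ onward. The list has $m$ entries on $\mathcal{X}_1$, two on $\mathcal{X}_2$, and one elsewhere. A labeling picks one candidate per prompt. It has margin $H^{-1/2}\ge\gamma$, as witnessed by the unit vector $H^{-1/2}\sum_{\bx}\sum_{i\le h_{\bx}}\be_{\bx,i,y_i^*(\bx)}$.

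Let $q_{\mathrm b}$ be uniform at $\bx_{\mathrm{off}}$, and also on $\mathcal{X}_1$ if $(1+\theta)\varepsilon<\varepsilon^*$. Choose the mass of $\bx_{\mathrm{off}}$ so that these prompts have total mass $\varepsilon^*$. This is possible because $6\varepsilon+\varepsilon^*\le1$. Every other prompt has at most $1/\alpha$ candidates. There, let $q_{\mathrm b}$ give probability $\alpha$ to each candidate and any remainder to other responses. Then \eqref{eq:step} holds for every labeling.

\medskip\noindent\textbf{Guessing One Label.}
Draw the labels independently and uniformly from their lists. Fix a prompt $\bx$ with $M$ candidates, and let $Z_{\bx}$ count the distinct candidates queried at $\bx$. Condition on all randomness except $\by^*(\bx)$. Suppose the learner would try $J$ distinct candidates if every query at $\bx$ were answered with $0$. The actual run agrees with this one until $\by^*(\bx)$ is queried. Thus the prediction $\hat{\by}(\bx)$ is correct for at most $J+1$ values of the label, while the conditional mean of $Z_{\bx}$ is at least $\frac1M\sum_{l=1}^M\min(l,J)\ge J/2$. Averaging,
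\[
\Prob\big(\hat{\by}(\bx)=\by^*(\bx)\big)\le\frac{1+2\,\E Z_{\bx}}M.
\]

\medskip\noindent\textbf{Counting Queries and Samples.}
Let $z_b=\sum_{\bx\in\mathcal{X}_b}\E Z_{\bx}$. Error at most $\varepsilon$ forces accuracy at least $\theta/(1+\theta)\ge\theta/2$ on $\mathcal{X}_1$ and at least $3/4$ on $\mathcal{X}_2$. Summing the last display over each block gives $I_1+2z_1\ge\theta mI_1/2$ and $4z_2\ge I_2\ge I_1$. Therefore
\[
z_2\ge\frac{I_2}4\gtrsim\frac1{\gamma^2},\qquad z_1+z_2\ge\frac{\theta mI_1}8\gtrsim\frac{\theta m}{h\gamma^2}.
\]
Each draw from $\mathcal{X}_2$ exposes at most two candidates, so $z_2\le8\varepsilon T$. Every learner has $z_1+z_2\le Q$. An online learner has $z_1+z_2\le6\varepsilon T$, since $\mathcal{X}_1\cup\mathcal{X}_2$ has mass at most $6\varepsilon$. These give the three claims.
\end{proof}

\end{document}
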